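# Horizon-Free Estimation of Cumulative Incidence from Recurrent Events When the Effects of Treatment Lapses Wear Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard estimators of cumulative incidence under a dynamic treatment regime drop a patient at the first deviation from the regime and at the first event. Their variance can grow exponentially with the number of periods, even when they are efficient. We show that the discarded records remove the dependence on the horizon when the effects of deviations wear off. We assume sequential ignorability and complete follow-up of a recurrent event until death or the end of the study, and we allow arbitrary unmeasured frailty.

Suppose the regime is followed in each period with known probability at least $p$, and that $m$ consecutive adherent periods undo earlier lapses. If $q=p^m\ge 1/2$, an inclusion–exclusion estimator is unbiased and has variance at most $1/(4q^2n)$ at every horizon. It remains usable when no patient follows the whole regime, and it has a sequentially doubly robust version for estimated propensity scores. We determine the minimax rate at the worst horizon for every $q$ and every small probability $\delta$ that recovery fails. When $q<1/2$, an effect of treatment on the competing event is amplified from $\delta$ to $\delta^{q/(1-q)}/\sqrt{\log(1/\delta)}$. For event counts with Poisson-type moments, we show that consistent estimation at all horizons is possible exactly when the guaranteed bound on the probability of non-recovery tends to zero.

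## 1 Introduction

A dynamic treatment regime (DTR) assigns treatment in each period from the patient's history. In older populations, regimes are often compared by the cumulative incidence of a clinical event with death as a competing risk (Young et al., 2020). Weighting estimators (Morzywołek et al., 2022) and doubly robust estimators (Díaz et al., 2024; Shah et al., 2026) are available.

The main obstacle that Shah et al. (2026) describe, in their study of fractures and bisphosphonate holidays, is the steady loss of patients who remain compatible with a regime. Efficiency cannot repair this loss. If a patient follows the regime with probability $p$ in each of $K$ periods, the nonparametric efficiency bound can be of order $p^{-K}$.

Existing remedies restrict the dependence on the past. Marginal density ratios require the measured state to be Markov (Kallus and Uehara, 2020; Ke et al., 2026). Truncated weights can estimate long-run averages when a hidden state mixes (Hu and Wager, 2023). Both assumptions exclude persistent unmeasured frailty. Short treatment windows allow frailty, and they apply to the outcome of one period or to sums of such outcomes (Neugebauer et al., 2007; Bojinov et al., 2023). The time to a first event is harder. Even if each dose acts for only one period, the whole treatment history determines who is still event-free (Hernán, 2010).

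We resolve this difficulty for events that can recur. Recurrent events are usually studied as outcomes in their own right (Janvin et al., 2024). We use them to reconstruct the first event under the regime. Under sequential ignorability, positivity and complete follow-up, we prove the following.

1. If $m$ adherent periods undo earlier lapses and $q=p^m\ge1/2$, root-$n$ estimation is possible uniformly in $K$. This holds with known propensity scores (Theorem 1), and with estimated ones under consistency, boundedness and product rate conditions (Theorem 2).
2. With known propensity scores, we find the minimax rate at the worst horizon for every $q$, including the cost of an effect of treatment on death (Theorem 3).
3. With known propensity scores and Poisson-type moments for event counts, we give upper and lower bounds for every speed of gradual recovery (Theorem 4).
4. Consistent estimation at all horizons is impossible from records that stop at the first lapse or at the first event (Proposition 1).

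The closest mathematical work concerns lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). There, each bit of a random string is revealed independently with probability $q$, and the target is the probability of the zero string. This corresponds to our problem with $m=1$, constant propensity scores and exact recovery. For that case, Dvir et al. noticed the bounded unbiased estimator, and Polyanskiy et al. established the threshold $1/2$ and the exponent $q/(1-q)$. We use their complex-analytic method. The causal problem adds overlapping windows, history-dependent treatment, a competing event and unbounded memory.

Section 2 develops the estimators and Section 3 gives their limits. Section 4 is a numerical illustration and Section 5 discusses the assumptions. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and Data Structure

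We observe $n$ independent, identically distributed patients over periods $t=1,\dots,K$. Each period records covariates $X_t$, a binary treatment $A_t$, an indicator $Z_t$ of death by that period, and an indicator $F_t$ of a fracture in that period, in this order. Death forces $F_t=0$. Follow-up continues after a fracture, and we write $\mathcal F=\{t:F_t=1\}$. There is no loss to follow-up.

Let $H_t$ contain everything recorded before $A_t$. For a regime $d$, define
$$I_t=\mathbb 1\{A_t=d_t(H_t)\},\qquad \pi_t=\Pr(I_t=1\mid H_t),\qquad r_t=I_t/\pi_t .$$
A period with $I_t=0$ is a *lapse*. We set $I_t=\pi_t=1$ after death and for $t\le0$.

For a given $m$, the *window* of period $t$ is $J_t=\{t-m+1,\dots,t\}$. Period $t$ is *clean* if its window contains no lapse. For a set $S$ of periods, let $J(S)=\bigcup_{t\in S}J_t$.

### 2.2 Causal Estimand

For $\iota\in\{0,1\}^K$, let $F_t(\iota)$ be the fracture indicator had the patient followed $d$ in exactly the periods with $\iota_s=1$. It depends only on $\iota_1,\dots,\iota_t$, and it is zero from the time of death under that intervention. The fracture times under the regime are $\Xi=\{t:F_t(\mathbf 1)=1\}$. Our target is
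$$\psi=\Pr(\Xi\ne\emptyset).$$
This is the cumulative incidence by period $K$ with death as a competing risk, the estimand of Shah et al. (2026).

### 2.3 Causal Assumptions

Let $U$ be an unobserved variable that determines all the $F_t(\iota)$. Its distribution is unrestricted.

**Assumption 1 (Sequential Ignorability).** $\Pr(I_t=1\mid H_t,U)=\pi_t$ for all $t$.

**Assumption 2 (Positivity).** $\pi_t\ge p$ for all $t$, where $0<p<1$.

**Assumption 3 (Consistency).** $F_t=F_t(I_1,\dots,I_K)$ for all $t$.

**Assumption 4 (Recovery).** For a known $m\ge1$, with probability at least $1-\delta$, we have $F_t=F_t(\mathbf 1)$ at every clean period $t$.

Assumption 1 is the joint form of ignorability, which holds under sequential randomization. Assumption 2 concerns single periods, so the probability of following the whole regime may be arbitrarily small.

Assumption 4 is the additional restriction. After $m$ periods back on the regime, a patient fractures as if there had been no lapse. Outcomes in other periods are unrestricted, as is the dependence among fractures, death and frailty. The parameter $\delta$ allows lasting effects, such as a death caused by a lapse that prevents a later fracture. Throughout,
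$$q=p^m,\qquad \rho=(1-q)/q .$$

### 2.4 Identification and Weighted Estimation

For a weight vector $u$ and a set of periods $T$, define
$$\Phi(u,T)=\sum_{\emptyset\ne S\subseteq T}(-1)^{|S|+1}\prod_{s\in J(S)}u_s, \tag{1}$$
and write $\Phi=\Phi(r,\mathcal F)$. Only periods shortly before an observed fracture receive a weight. For $m=1$, this is $\Phi=1-\prod_{t\in\mathcal F}(1-r_t)$.

**Theorem 1.** *Under Assumptions 1–4, the following hold for every $K$.*

*(a) If $\delta=0$, then $\mathbb E\Phi=\psi$.*

*(b) If $q\ge1/2$, then $0\le\Phi\le1/q$ and $|\mathbb E\Phi-\psi|\le\delta/q$. If also $\delta=0$, then $\operatorname{Var}\Phi\le\psi(1/q-\psi)$.*

*(c) If $q<1/2$ and $\delta=0$, then $\operatorname{Var}\Phi\le\mathbb E\rho^{2|\Xi|}$.*

With known propensity scores, we estimate $\psi$ by the sample mean of $\Phi$. When $q\ge1/2$, the price of nonadherence is the weight of one window, however long the study. Under exact recovery, part (c) gives the root-$n$ rate for any $q$ if fracture counts have light enough tails. The recursion (S1) evaluates (1) in $O(mK)$ operations.

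### 2.5 Sequentially Doubly Robust Estimation

For $t\le v\le\min(t+m-1,K)$, define
$$W_{t,v}=\sum_{S\subseteq\mathcal F\cap[1,t-1]}(-1)^{|S|}\prod_{s\in J(S\cup\{v\}),\,s<t}r_s,\qquad 
V_{t,v}=\sum_{S\subseteq\mathcal F,\ \min S=v}(-1)^{|S|+1}\prod_{s\in J(S),\,s>t}r_s .$$
The variable $W_{t,v}$ is a function of $H_t$ and replaces the usual cumulative weight. The outcome regressions are $G_{t,v}=\mathbb E[V_{t,v}\mid H_t,I_t=1]$, at most $m$ per period. Put
$$Q_t=\sum_vW_{t,v}G_{t,v},\qquad \varphi=\Phi-\sum_{t=1}^K(r_t-1)Q_t .$$
Let $\hat\varphi$ be $\varphi$ with estimates $\hat\pi_t$ and $\hat G_{t,v}$ substituted throughout. Let $\hat\psi$ and $\hat\sigma^2$ be its sample mean and variance. We write $\|\cdot\|$ for the $L_2$ norm.

**Theorem 2.** *Fix $p$ and $m$ with $q\ge1/2$, and let Assumptions 1–4 hold with $\delta=0$. The distribution and $K$ may vary with $n$. Suppose that $\hat\pi_t\in[p,1]$ and $\hat G_{t,v}$ are fitted on an independent sample. Then $\sigma^2=\operatorname{Var}\varphi\le\psi(1/q-\psi)$ and, given that sample,*
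$$\mathbb E\hat\varphi-\psi=\sum_{t,v}\mathbb E\Big[\hat W_{t,v}\Big(\frac{\pi_t}{\hat\pi_t}-1\Big)(G_{t,v}-\hat G_{t,v})\Big],\qquad |\hat W_{t,v}|\le2. \tag{2}$$
*Assume further that:*

1. *$\max_t\|\hat\pi_t-\pi_t\|_\infty=o_p(1)$ and $\sum_{t,v}\|\hat G_{t,v}-G_{t,v}\|^2=o_p(1)$;*
2. *$\mathbb E|\mathcal F|^2$ and $\sum_{t,v}|\hat G_{t,v}|$ are bounded by a constant, and $\liminf\sigma>0$;*
3. *$\sum_{t,v}\|\hat\pi_t-\pi_t\|\,\|\hat G_{t,v}-G_{t,v}\|=o_p(n^{-1/2})$.*

*Then $\sqrt n(\hat\psi-\psi)/\hat\sigma\rightsquigarrow N(0,1)$.*

Identity (2) is sequential double robustness in the sense of Luedtke et al. (2017): the bias vanishes if, in each period, either the propensity score or the regressions are correct. The corresponding bound of Shah et al. (2026) carries the largest cumulative weight, which may be $p^{-K}$. Here the weights are bounded by $2$. For large $K$, conditions 1 and 3 will usually require nuisance models that pool over time.

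## 3 Limits of Estimation over Long Horizons

In this section, estimators may use the true propensity scores and the constants in the assumptions.

### 3.1 A Finite Recovery Window

Define the minimax error at the worst horizon by
$$\mathcal R(n,\delta)=\sup_K\ \inf_{\tilde\psi}\ \sup_P\ \{\mathbb E_P(\tilde\psi-\psi)^2\}^{1/2},$$
where $P$ ranges over the distributions with $K$ periods that satisfy Assumptions 1–4.

**Theorem 3.** *Let $\varepsilon=n^{-1/2}+\delta$. For all $\varepsilon\le\varepsilon_0$,*
$$\mathcal R(n,\delta)\asymp\begin{cases}\varepsilon,& q\ge1/2,\\[4pt] \varepsilon^{q/(1-q)}\big/\sqrt{\log(1/\varepsilon)},& q<1/2,\end{cases}$$
*where $\varepsilon_0>0$ and the implied constants depend only on $q$. If $q\ge1/2$, then $\sqrt n\,\mathcal R(n,0)\to1/(2q)$, and the sample mean of $\Phi$ attains this constant. The lower bounds already hold when there are no covariates, $\pi_t=p$ until death, and recovery fails only through death.*

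The upper bound for $q<1/2$ rests on an exact reduction. Lemma 3 converts a record with overlapping windows and history-dependent treatment into a binomially thinned count, with no loss in $q$.

The $\delta$ term is the price of the competing risk, and no sample size removes it. For $q\ge1/2$ it is proportional to $\delta$. For $q<1/2$, a small number of deaths can conceal a much larger difference in incidence.

The estimators average bounded variables, so one cohort can serve many regimes.

**Corollary 1.** *Suppose that Assumptions 1–4 hold with the same $(p,m,\delta)$ for every regime in a finite set $\mathcal D$. Then there are estimators such that, for every $K$,*
$$\mathbb E\max_{d\in\mathcal D}|\tilde\psi_d-\psi_d|\le C_q\Big\{\sqrt{\log(2|\mathcal D|)/n}+\delta\Big\}^{\min\{1,\,q/(1-q)\}}.$$

For example, take $m=1$ and $\delta=0$, and assign treatment by a fair coin in each period. Then all $2^K$ static regimes are evaluated together with error $O(\sqrt{K/n})$.

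### 3.2 Gradual Recovery

For some treatments, no finite window suffices. Let $R_t$ be the smallest $m\ge0$ such that $F_t(\iota)=F_t(\mathbf 1)$ for every $\iota$ without a lapse in $\{t-m+1,\dots,t\}$. Let $\lambda>0$, and let $\gamma:\{0,1,\dots\}\to[0,1]$ be nonincreasing.

**Assumption 5 (Gradual Recovery).** There is a set $\Omega$ of susceptible periods, determined by $U$, such that $F_t(\iota)=0$ for all $t\notin\Omega$ and all $\iota$. Moreover, for all $j,t,m$,
$$\mathbb E\binom{|\Omega|}{j}\le\frac{\lambda^j}{j!},\qquad \Pr(R_t>m\mid\Omega)\le\gamma(m).$$

As an example, consider a static regime with no effect of lapses on death. Let the fracture probability in each period be at most $\lambda/K$. Let it depend on an arbitrary frailty and on a hidden state that lapses and fractures may change. Suppose that each adherent period begins, independently with probability $1-a$, by redrawing the state from a law that depends only on frailty. Using common random numbers across interventions gives Assumption 5 with $\gamma(m)=a^m$.

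Let $\mathcal R^*(n)$ be defined like $\mathcal R$, with Assumption 5 in place of Assumption 4.

**Theorem 4.** *Let $\ell=\log n/\log(1/p)$. For every $\eta\in(0,1)$,*
$$\frac14\max_{j\ge1}\frac{\{\min(1,\lambda)/2\}^j}{j!}\,\gamma\Big(\Big\lfloor\frac\ell j\Big\rfloor\Big)\le\mathcal R^*(n)\le\sum_{j\ge1}\frac{\lambda^j}{(j-1)!}\,\gamma\Big(\Big\lfloor\frac{(1-\eta)\ell}{j}\Big\rfloor\Big)+e^{3\lambda/2}n^{-\eta/2}.$$
*The upper bound is achieved by the sample mean of (1), with windows of length $m_j=\lfloor(1-\eta)\ell/j\rfloor$ for the sets $S$ of size $j$. This estimator uses neither $\lambda$ nor $\gamma$.*

**Corollary 2.** *Fix $p$, $\lambda$ and $\gamma$.*

*(a) $\mathcal R^*(n)\to0$ if and only if $\gamma(m)\to0$.*

*(b) If $\gamma(m)=(1+m)^{-\beta}$ with $\beta>0$, then $\mathcal R^*(n)\asymp(\log n)^{-\beta}$.*

*(c) If $\gamma(m)=p^{\kappa m}$ with $\kappa>0$, then*
$$\mathcal R^*(n)=\exp\Big\{-(1+o(1))\sqrt{2\kappa\log n\,\log\log n}\Big\}.$$

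The rate in (c) is slower than every power of $n$. For comparison, Hu and Wager (2023) obtain a polynomial rate for a long-run average under geometric mixing.

### 3.3 Truncated Records

The recovery assumption gives these gains only together with the extended records.

**Proposition 1.** *Let Assumptions 1–4 hold with $m=1$, $\delta=0$, $\pi_t=p$ and no deaths.*

*(a) If records end after the first lapse, or after the first fracture, the minimax root mean squared error with $K$ periods is at least $(1-np^{K-1})/2$.*

*(b) Suppose that each patient has at most two susceptible periods and that records end after the first fracture. For every $n$, the lower limit of the minimax error as $K\to\infty$ is at least $(1-p)/4$.*

## 4 Numerical Illustration

Take no covariates or deaths, $\pi_t=0.9$, and a constant first-fracture hazard $h$ under the regime, chosen so that $\psi=0.1$. The nonparametric efficiency bound is then Greenwood's variance,
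$$(1-\psi)^2\sum_{t=1}^Kh\{(1-h)p\}^{-t}.$$
With quarterly periods and exact recovery within one year, $m=4$ and $q=0.656$. The table evaluates the two formulas.

| Follow-up | Nonparametric efficiency bound | Bound on $\operatorname{Var}\Phi$ |
|---|---|---|
| 4 years ($K=16$) | 0.25 | 0.143 |
| 10 years ($K=40$) | 1.5 | 0.143 |
| 20 years ($K=80$) | 54 | 0.143 |

The comparison does not contradict efficiency theory, because Assumption 4 restricts the model.

## 5 Discussion

When lapses are reversible, the loss of compatible patients need not limit the horizon of a study. The relevant quantity is the probability of adhering for one recovery window. In practice, this calls for keeping the records that follow a deviation and a first event.

The recovery assumptions are substantive. A fracture caused by a lapse may permanently raise the risk of another fracture or of death, and such effects must be charged to $\delta$ or $\gamma$. Bisphosphonates persist in bone, so a short window is more credible for returning to treatment than for discontinuing it.

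The results also have technical limits. The minimax theorems assume known propensity scores and concern the worst horizon. Theorem 2 covers only exact recovery with $q\ge1/2$. Loss to follow-up would need its own weights. We report no simulations or data analysis, and the choice of $m$ from data remains open.

---

# SUPPLEMENTARY MATERIAL

## S.1 Conventions and Preliminary Facts

Empty products equal one. The constants $c$ and $C$ may change from line to line and never depend on $K$ or $n$.

**(P1)** For any set $T$ determined by $U$, $\mathbb E[\prod_{s\in T}r_s\mid U]=1$. To see this, note that $\mathbb E[r_t\mid H_t,U]=1$ and that earlier weights are functions of $H_t$. Remove the factors one at a time, starting with the last.

**(P2)** *Two-point bound* (Tsybakov, 2009, Chapter 2). Suppose two distributions have targets that differ by $b$, and their $n$-fold products are at total variation distance $v$. Then every estimator has mean absolute error at least $b(1-v)/2$ under one of them. If their $\chi^2$ divergence is at most $1/(2n)$, then $v\le1/2$.

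**(P3)** *Van der Corput's lemma* (Stein, 1993, Section VIII.1). Let $\theta$ be real and smooth, with $|\theta^{(k)}|\ge\Lambda$ on an interval. Suppose that $k=2$, or that $k=1$ and $\theta'$ is monotone. Then, on that interval, $|\int e^{i\theta}a|\le C\Lambda^{-1/k}(\sup|a|+\int|a'|)$ for an absolute constant $C$.

**(P4)** *Martingale transforms* (Burkholder, 1966). Deleting a fixed collection of increments from a martingale increases its $L_4$ norm by at most an absolute factor.

## S.2 Identification and Boundedness

**Lemma 1.** *Let every $u_s$ lie in $[0,1/p]$. If $q\ge1/2$, then $1-\Phi(u,T)\in[-\rho,1]$. If $q<1/2$, then $|1-\Phi(u,T)|\le\rho^{|T|}$.*

*Proof.* Write $\Psi(T)=1-\Phi(u,T)$, so that $\Psi(\emptyset)=1$. First let all $u_s\in[0,1]$, and take independent bits that equal one with probabilities $u_s$. By inclusion–exclusion, $\Psi(T)$ is the probability that every window $J_t$ with $t\in T$ contains a zero.

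Let $t=\min T$, and let $y$ be the first zero in $J_t$. It lies in every window of $T$ that starts at or before $y$. The remaining windows belong to $T_y=\{v\in T:\min J_v>y\}$ and involve only bits to the right of $y$. Therefore
$$\Psi(T)=\sum_{y\in J_t}\Big(\prod_{s\in J_t,\,s<y}u_s\Big)(1-u_y)\,\Psi(T_y). \tag{S1}$$
Both sides are polynomials, so (S1) holds for all real $u$.

The function $\Psi$ is affine in each $u_s$, so it suffices to treat $u_s\in\{0,1/p\}$. An element of $T$ whose window contains a zero weight can be deleted without changing (1). We may thus assume that $u_s=1/p$ on $J(T)$.

The coefficients in (S1) are then negative, and they sum to $1-p^{-m}=-\rho$. Hence $\Psi(T)$ is $-\rho$ times an average of values $\Psi(T_y)$ with $|T_y|<|T|$. Both claims follow by induction, using $[-\rho,\rho^2]\subseteq[-\rho,1]$ when $\rho\le1$. ∎

*Proof of Theorem 1.* If $u$ vanishes at every lapse, then $\Phi(u,T)$ depends only on the clean elements of $T$. On the event in Assumption 4, every such $u$ therefore satisfies
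$$\Phi(u,\mathcal F)=\Phi(u,\Xi). \tag{S2}$$
By (P1),
$$\mathbb E[\Phi(r,\Xi)\mid U]=\sum_{\emptyset\ne S\subseteq\Xi}(-1)^{|S|+1}=\mathbb 1\{\Xi\ne\emptyset\}.$$
This proves (a).

If $q\ge1/2$, Lemma 1 places both $\Phi(r,\mathcal F)$ and $\Phi(r,\Xi)$ in $[0,1+\rho]=[0,1/q]$. They differ with probability at most $\delta$, and $\Phi^2\le\Phi/q$. This proves (b). Part (c) follows from (S2) and the second bound in Lemma 1. ∎

## S.3 Asymptotic Results

*Proof of Theorem 2.*

*Remainder.* A term of (1) contains $r_t$ exactly when $S$ meets $[t,t+m-1]$. Let $v$ be the smallest element of $S$ with $v\ge t$, and split $S$ into its parts before $t$ and from $v$ onward. Before period $t$, the windows of elements later than $v$ are contained in $J_v$. Hence
$$\partial\Phi/\partial r_t=\sum_vW_{t,v}V_{t,v}.$$
Replace $r_t$ by $\hat r_t$ for $t=1,\dots,K$ in turn. This gives
$$\Phi(\hat r,\mathcal F)-\Phi(r,\mathcal F)=\sum_t(\hat r_t-r_t)\sum_v\hat W_{t,v}V_{t,v}.$$
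Given $H_t$, the $t$th summand has mean $(\pi_t/\hat\pi_t-1)\sum_v\hat W_{t,v}G_{t,v}$. The term $(\hat r_t-1)\hat Q_t$ has conditional mean $(\pi_t/\hat\pi_t-1)\sum_v\hat W_{t,v}\hat G_{t,v}$. Subtracting yields the identity in (2).

Next, $W_{t,v}$ equals $\prod_{s\in J_v,\,s<t}r_s$ times $1-\Phi(r',\mathcal F\cap[1,t-1])$, where $r'$ is $r$ with its entries in $J_v$ set to one. By Lemma 1, $|W_{t,v}|\le1/q\le2$ for all weights in $[0,1/p]$. The same bound thus holds for $\hat W_{t,v}$. By Cauchy–Schwarz and condition 3, the bias is $o_p(n^{-1/2})$.

*Moments.* Write $\Phi=\Phi_0+r_t\,\partial\Phi/\partial r_t$, where $\Phi_0$ is $\Phi$ with $r_t$ set to zero. By (S2) and the argument for (P1),
$$\mathbb E[\Phi_0\mid U,H_t,I_t]=\Phi\big((\dots,r_{t-1},0,1,\dots,1),\Xi\big).$$
By Assumption 1, $\mathbb E[\Phi_0\mid H_t,I_t]$ then does not depend on $I_t$. It follows that
$$\mathbb E[\Phi\mid H_t,I_t]-\mathbb E[\Phi\mid H_t]=(r_t-1)Q_t .$$
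So $\varphi-\psi$ is the Doob martingale of $\Phi-\psi$ with the treatment increments deleted. Orthogonality gives $\sigma^2\le\operatorname{Var}\Phi\le\psi(1/q-\psi)$. By (P4), $\mathbb E\varphi^4\le C$.

*Convergence of $\hat\varphi$.* Let $e=\max_t\|\hat\pi_t-\pi_t\|_\infty$, so that $|\hat r_t-r_t|\le4e$. Each of $\Phi$ and $W_{t,v}$ depends on at most $m(|\mathcal F|+1)$ weights. Each is affine in every weight and is bounded by $2$ when the weights lie in $[0,1/p]$. Replacing $r$ by $\hat r$ therefore changes each by at most $Ce(|\mathcal F|+1)$. Now
$$\hat\varphi-\varphi=\{\Phi(\hat r,\mathcal F)-\Phi\}-\sum_t(\hat r_t-r_t)\hat Q_t-\sum_t(r_t-1)(\hat Q_t-Q_t).$$
The first two terms have norm $O(e)$ by condition 2. The third is a sum of martingale differences with $\operatorname{Var}(r_t\mid H_t)\le1$. Using
$$\hat Q_t-Q_t=\sum_v\{(\hat W_{t,v}-W_{t,v})\hat G_{t,v}+W_{t,v}(\hat G_{t,v}-G_{t,v})\},$$
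its squared norm is at most $Ce^2+C\sum_{t,v}\|\hat G_{t,v}-G_{t,v}\|^2$. Thus $\|\hat\varphi-\varphi\|=o_p(1)$.

Chebyshev's inequality, applied given the training sample, now yields
$$\hat\psi-\psi=n^{-1}\sum_i(\varphi_i-\psi)+o_p(n^{-1/2}).$$
The bounded fourth moment gives Lyapunov's condition. Together with $\|\hat\varphi-\varphi\|=o_p(1)$, it also gives $\hat\sigma^2-\sigma^2=o_p(1)$. ∎

## S.4 Upper Bounds for a Finite Window

For $q\ge1/2$, Theorem 1(b) gives $\mathcal R(n,\delta)\le1/(2q\sqrt n)+\delta/q$. In the rest of this section $q<1/2$, so $\rho>1$.

The first lemma inverts binomial thinning, using the change of variables in Polyanskiy et al. (2017).

**Lemma 2.** *For each $L\ge1$ there is a real function $g$ on $\{0,1,\dots\}$ such that, for every integer $N\ge0$,*
$$\sup|g|\le CL^{-1/2}e^{(\rho-1)L},\qquad \big|\mathbb E\,g\{\mathrm{Bin}(N,q)\}-\mathbb 1\{N=0\}\big|\le CL^{-1/2}e^{-L}.$$

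*Proof.* Put $z(w)=(w-1)/(w+1)$ and $\zeta(w)=\{z(w)-1+q\}/q$. Define
$$k(w)=\frac{2^7\,w(w-\rho)\,e^{L(w-1)}}{(1-\rho)(w+1)^7(w-1)},\qquad g(j)=\frac1{2\pi i}\int_{\operatorname{Re}w=\rho}\zeta(w)^jk(w)\,dw,$$
with vertical lines oriented upward. Conjugate symmetry makes $g$ real.

In the strip $0\le\operatorname{Re}w\le\rho$ we have $|z|\le1$, and $k$ decays like $|w|^{-6}$. Its only pole there is at $w=1$, with residue one. Also $z(1)=0$ and $\mathbb E\zeta^{\mathrm{Bin}(N,q)}=z^N$. The residue theorem gives
$$\mathbb E\,g\{\mathrm{Bin}(N,q)\}-\mathbb 1\{N=0\}=\frac1{2\pi i}\int_{\operatorname{Re}w=0}z(w)^Nk(w)\,dw .$$

For real $y$, we have $\zeta(\rho+iy/q)=z(iy)=-e^{-2i\arctan y}$. After removing the factors $e^{(\rho-1)L}$ and $e^{-L}$, both integrals therefore take the form
$$\pm\int e^{i\theta(y)}a(y)\,dy,\qquad\theta(y)=L'y-2j\arctan y,\qquad L'\in\{L/q,\,L\}.$$
The amplitude does not depend on $L$ or $j$. It satisfies $|a(y)|\le C|y|(1+y^2)^{-3}$ and $|a'(y)|\le C(1+y^2)^{-3}$.

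If $j\le L'/4$, then $\theta'\ge L'/2$ and $\theta'$ is monotone on each half-line. By (P3), the integral is $O(1/L)$.

If $j>L'/4$, then $|\theta''|\ge cLh(1+h^2)^{-2}$ for $h\le|y|\le2h$. By (P3), this region contributes at most $CL^{-1/2}h^{1/2}(1+h^2)^{-2}$. Summing over dyadic $h$ gives $O(L^{-1/2})$. ∎

We next turn a patient's record into a thinned count. The resampling step resembles the algorithm of Moser and Tardos (2010).

1. For $2-m\le t\le K$, set $b_t=I_t$ with probability $p/\pi_t$ and $b_t=0$ otherwise, using independent randomization.
2. Visit the elements $t$ of a set $T$ in increasing order. If $b_s=1$ throughout $J_t$, count one and redraw $(b_s)_{s\in J_t}$ as independent Bernoulli($p$) bits conditioned on containing a zero.

Let $M(T)$ be the total count.

**Lemma 3.** *Under Assumptions 1–4, $M(\mathcal F)=M(\Xi)$ with probability at least $1-\delta$. Given $U$, the count $M(\Xi)$ is distributed as $\mathrm{Bin}(N,q)$ for a random $N$, with $N=0$ if $\Xi$ is empty and $N\ge1$ otherwise.*

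*Proof.* The bits start below $I_t$ and can only decrease, so only clean periods are ever counted. The first claim follows when both runs use the same randomization.

By Assumption 1, the initial bits are independent Bernoulli($p$) given $U$. We prove the second claim for any fixed set $T$ by induction on $|T|$. The empty set is immediate.

Let $t=\min T$, and let $\xi$ indicate that $t$ is counted. Then $\xi$ is Bernoulli($q$). For either value of $\xi$, the bits after this step are distributed as independent Bernoulli($p$) bits conditioned on a zero in $J_t$. They are therefore independent of $\xi$.

Let $y$ be the first zero in $J_t$. It blocks every element of $T$ outside $T_y$. Given $y$, the bits to its right are independent Bernoulli($p$). By induction, the remaining count is $\mathrm{Bin}(N',q)$ for some random $N'$, and it is independent of $\xi$. Take $N=1+N'$. ∎

*Proof of the upper bound in Theorem 3 and of Corollary 1.* Estimate $\psi$ by the sample mean of $1-g\{M(\mathcal F)\}$. By Lemmas 2 and 3, its root mean squared error is at most
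$$CL^{-1/2}e^{-L}+(2\delta+n^{-1/2})\sup|g|\le CL^{-1/2}e^{-L}(1+\varepsilon e^{\rho L}).$$
The choice $L=\rho^{-1}\log(1/\varepsilon)$ gives the stated rate.

For Corollary 1, apply Hoeffding's maximal inequality to the bounded summands, which are $\Phi$ for $q\ge1/2$ and $g$ for $q<1/2$. This replaces $n^{-1/2}$ by $C\sqrt{\log(2|\mathcal D|)/n}$. If the resulting $\varepsilon$ exceeds $\varepsilon_0$, a constant estimator suffices. ∎

## S.5 Lower Bounds for a Finite Window

For a signed measure $\mu$ on $\{0,1,\dots\}$, write $\mu_s=\sum_N\mu(N)\,\mathrm{Bin}(N,s)$.

### S.5.1 The Block Model

Divide follow-up into $B$ blocks of $m$ periods, and let $\pi_t=p$. Call a block clean if it has no lapse. The number $D$ of clean blocks is $\mathrm{Bin}(B,q)$.

For a probability measure $\mu$, draw $N\sim\mu$ and place $N$ points independently and uniformly among the blocks. A fracture occurs in the last period of a block exactly when the block is occupied and clean. Assumptions 1–4 hold with $\delta=0$, and $\psi=1-\mu(0)$.

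Occupancy is exchangeable across blocks. Given the adherence pattern and the number of fractures, their positions are therefore uniform over the clean blocks, whatever $\mu$ is. As $B\to\infty$, we have $D/B\to q$ in probability, and the chance that two points share a block vanishes. So one record is within $o(1)$ in total variation of a randomization, not depending on $\mu$, of one draw from $\mu_q$.

Since $\mathcal R$ is a supremum over $K$, we may let $B\to\infty$ with $n$ fixed. Lower bounds for estimating $\mu(0)$ from $n$ draws of $\mu_q$ then carry over to $\mathcal R(n,0)$, for any family of $\mu$ on which the approximation is uniform.

### S.5.2 The Case $q\ge1/2$

Let $\mu$ be Bernoulli($\psi$). The approximation is uniform in $\psi$, and $\mu_q$ is Bernoulli($q\psi$). The mean $q\psi$ ranges over $[0,q]$, which has interior points arbitrarily close to $1/2$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives
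$$\liminf_n n\mathcal R(n,0)^2\ge1/(4q^2).$$

For the $\delta$ term, let a fraction $\delta$ of patients die at their first lapse. Under one distribution, these patients fracture in period $K$ if alive. Under the other, they never fracture. No other patient fractures. The targets differ by $\delta$, while single records are within $\delta p^K$ in total variation. Letting $K\to\infty$ in (P2) gives $\mathcal R(n,\delta)\ge\delta/2$.

### S.5.3 The Case $q<1/2$

The generating function in the next lemma is adapted from Polyanskiy et al. (2017). To handle death, we need to control it at every thinning level $s$.

Let $L\ge1$, and let $\nu$ be the geometric law on $\{0,1,\dots\}$ with mean $L$. For $0<s\le1$, put
$$x_s=1+\frac1{Ls},\qquad e_s=\exp\Big\{-\frac{L^2(1-s)}{1+Ls}\Big\}.$$
Then $\nu_s(j)=x_s^{-j}/(1+Ls)$.

**Lemma 4.** *There are probability measures $\mu^\pm\ge\nu/2$ with $\sum_j\mu^\pm(j)^2/\nu(j)\le4$ whose difference $\Delta=\mu^+-\mu^-$ satisfies*
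$$\Delta(0)=\tfrac15L^{-1/2}e^{-L},\qquad \sum_jx_s^{\,j}\,\frac{\Delta_s(j)^2}{\nu_s(j)}\le e_s^2\quad(0<s\le1). \tag{S3}$$

*Proof.* Let $\vartheta=L/(L+1)$, and define $\Delta$ by
$$f(z)=\sum_j\Delta(j)z^j=\tfrac15L^{-1/2}(1-z)\exp\Big\{-L\,\frac{1+\vartheta z}{1-\vartheta z}\Big\}.$$
The generating function of $\Delta_s$ is $f(1-s+s\zeta)$.

Let $|\zeta|<x_s$ and $z=1-s+s\zeta$. Then $\vartheta z$ lies in the disc with radius $a=(1+Ls)/(1+L)$ and center $1-a$. On this disc,
$$\operatorname{Re}\frac{1+\vartheta z}{1-\vartheta z}\ge\frac1a-1=\frac{L(1-s)}{1+Ls}.$$
Also $|1-z|\le3$. Parseval's identity therefore gives $\sum_j\Delta_s(j)^2x_s^{2j}\le9e_s^2/(25L)$. Multiplying by $1+Ls\le2L$ proves (S3).

At $s=1$, (S3) gives $\|\Delta\|_1^2\le\sum_j\Delta(j)^2/\nu(j)\le1$. Moreover, $\sum_j\Delta(j)=f(1)=0$. Set $\mu^\pm=(1-\|\Delta\|_1/2)\nu+\max(\pm\Delta,0)$. These are probability measures, and the bound $4$ follows from the triangle inequality. ∎

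Take $L$ large enough that $q'=q+1/L<1$. Direct calculation gives
$$e_{q'}\le Ce^{-\rho L},\qquad e_s\le e_{q'}\,e^{-L(q'-s)/2}\quad(s\le q'). \tag{S4}$$

*The sampling term.* By (S3) and (S4), $\chi^2(\mu_q^+,\mu_q^-)\le2e_q^2\le Ce^{-2\rho L}$. Choose $L$ so that the last expression equals $1/(2n)$. Section S.5.1 and (P2) give
$$\mathcal R(n,\delta)\ge\mathcal R(n,0)\ge\Delta(0)/4\ge c\,n^{-1/(2\rho)}(\log n)^{-1/2}.$$

*The competing-event term.* We add deaths to the block models for $\mu^\pm$ so that their records have the same law.

Let $h$ be the string of occupancy indicators of the clean blocks seen so far. By exchangeability, its probability $P^\pm(h)$ does not depend on which blocks were clean. Let $\alpha^\pm(h)$ be the conditional probability that the next clean block is occupied. Suppose that $\alpha^+\ge\alpha^-$; otherwise exchange the two roles. At the end of that block, apply the following rule.

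- Under $\mu^+$, if the block is occupied, the patient dies before fracturing with probability $1-\alpha^-/\alpha^+$.
- Under $\mu^-$, if the block is empty, the patient dies with probability $(\alpha^+-\alpha^-)/(1-\alpha^-)$.

Given the occupancies, the probability of having survived so far is a function of $h$. Conditioning on survival therefore leaves $\alpha^\pm(h)$ unchanged. Under both distributions, fracture, death and neither then have probabilities $\alpha^-$, $\alpha^+-\alpha^-$ and $1-\alpha^+$. The records have identical laws.

Finally, prefix $B$ event-free periods, and apply the deaths only to patients with a lapse among them. No patient now dies under the regime, so the targets still differ by $\Delta(0)$. The laws of the records are within $p^B$ in total variation. Recovery fails only for patients who die.

**Lemma 5.** *Under either distribution, $\limsup_{B\to\infty}\Pr(\text{death})\le Ce^{-\rho L}$.*

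*Proof.* Let $P_k^\pm(j)$ be the probability that exactly $j$ of $k$ given blocks are occupied. The probability $\alpha^\pm(h)$ depends only on the length $k$ and the sum $j$ of $h$. Exchangeability gives
$$P_k^\pm(j)\,\alpha^\pm(k,j)=\frac{j+1}{k+1}P_{k+1}^\pm(j+1).$$
For a patient subject to the rule, the probability of surviving with string $h$ is the same under both distributions. It is therefore at most $\min_\pm P^\pm(h)$. Hence
$$\Pr(\text{death})\le\Pr(D>q'B)+\sum_{k<q'B}\sum_j\min_\pm P_k^\pm(j)\,|\alpha^+(k,j)-\alpha^-(k,j)| .$$
The first term tends to zero.

For $k=\lfloor sB\rfloor$, we have $P_k^\pm(j)\to\mu_s^\pm(j)$. The part of the inner sum with $j\ge j_0$ is at most $B^{-1}\sum_\pm\mathbb E^\pm[N\,\mathbb 1\{N>j_0\}]$. Both means of $N$ are finite by Lemma 4 and Cauchy–Schwarz. By dominated convergence, the upper limit of the double sum is at most
$$\int_0^{q'}\sum_j\frac{j+1}{s}\,\mu_s^+(j)\left|\frac{\mu_s^+(j+1)}{\mu_s^+(j)}-\frac{\mu_s^-(j+1)}{\mu_s^-(j)}\right|ds\le\int_0^{q'}\frac{T_1(s)+T_2(s)}{s}\,ds,$$
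where, using $\mu_s^-\ge\nu_s/2$,
$$T_1=\sum_jj\,|\Delta_s(j)|,\qquad T_2=2\sum_j(j+1)\,\mu_s^-(j+1)\frac{|\Delta_s(j)|}{\nu_s(j)} .$$

Since $\sum_jj^2\nu_s(j)\le2Ls(1+Ls)$, Cauchy–Schwarz and (S3) give $T_1\le\sqrt{2Ls(1+Ls)}\,e_s$.

For $T_2$ we use two bounds. First, thinning does not increase $\chi^2$ divergence, and $\nu_s(j)=x_s\nu_s(j+1)$. So
$$\sum_j\mu_s^-(j+1)^2/\nu_s(j)\le4/x_s .$$
Second, $\log x_s\ge1/(1+Ls)$ and $(1+u)^2\le2e^u$ for $u\ge0$. So $(j+1)^2\le2(1+Ls)^2x_s^{\,j}$. Cauchy–Schwarz and (S3) now give
$$T_2\le Cx_s^{-1/2}(1+Ls)\,e_s=C\sqrt{Ls(1+Ls)}\,e_s .$$

By (S4), the integral is at most
$$Ce^{-\rho L}\int_0^{q'}Ls^{-1/2}e^{-L(q'-s)/2}\,ds\le Ce^{-\rho L}.\qquad∎$$

Choose $L$ so that the bound in Lemma 5 equals $\delta/2$. For large $B$, both distributions satisfy Assumption 4. Letting $B\to\infty$ in (P2) gives
$$\mathcal R(n,\delta)\ge\Delta(0)/2\ge c\,\delta^{1/\rho}\{\log(1/\delta)\}^{-1/2}.$$
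Since $\max(n^{-1/2},\delta)\ge\varepsilon/2$, the two lower bounds complete the proof of Theorem 3. ∎

## S.6 Gradual Recovery

*Proof of Theorem 4.*

*Upper bound.* For $|S|=j$, let $w_S$ be the product of the $r_s$ over the union of the windows of length $m_j$. One patient contributes
$$\Phi^*=\sum_{\emptyset\ne S\subseteq\Omega}(-1)^{|S|+1}w_S\prod_{t\in S}F_t .$$
By (P1), $\mathbb E[w_S\mid U]=1$. If $w_S\ne0$ and $R_t\le m_j$ for all $t\in S$, then $F_t=F_t(\mathbf 1)$ on $S$. Thus
$$\Big|\mathbb E\Big[w_S\prod_{t\in S}F_t\Bigm|U\Big]-\mathbb 1\{S\subseteq\Xi\}\Big|\le\sum_{t\in S}\mathbb 1\{R_t>m_j\}.$$
Sum over $S$ and apply inclusion–exclusion and Assumption 5. This gives
$$|\mathbb E\Phi^*-\psi|\le\sum_{j\ge1}j\,\gamma(m_j)\,\lambda^j/j! .$$

Also $w_S\le p^{-jm_j}\le n^{1-\eta}$, so $\mathbb E[w_S^2\mid U]\le n^{1-\eta}$. By Minkowski's inequality given $U$,
$$\mathbb E(\Phi^*)^2\le n^{1-\eta}\,\mathbb E4^{|\Omega|}=n^{1-\eta}\sum_j3^j\,\mathbb E\binom{|\Omega|}j\le e^{3\lambda}n^{1-\eta}.$$
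The upper bound follows.

*Lower bound.* Fix $j$. Put $m=\lfloor\ell/j\rfloor+1$, $K=jm$ and $\pi_t=p$. Let $\Omega=\{m,2m,\dots,jm\}$ with probability $a_j=\min(1,\lambda)^j/j!$, and let $\Omega$ be empty otherwise. For $1\le i\le j$ we have $a_j\binom ji\le\lambda^i/i!$, as required.

When $\Omega$ is nonempty, call the patient sensitive with probability $\gamma(m-1)/2$. Other patients never fracture. For a sensitive patient, $(F_t(\mathbf 1))_{t\in\Omega}$ is uniform on the strings of even parity under one distribution, and of odd parity under the other. If the block ending at $t$ contains a lapse, $F_t$ is replaced by an independent fair bit.

Then $R_t\le m$ for every patient, and $R_t=0$ for those who are not sensitive. Since $\gamma$ is nonincreasing, Assumption 5 holds.

Every proper subset of the $j$ bits is uniform under both parities. The records can therefore differ only for a sensitive patient with no lapse. The $n$-fold total variation distance is at most $np^{jm}/2\le1/2$. The targets differ by $a_j\gamma(m-1)2^{-j}$, and (P2) completes the proof. ∎

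*Proof of Corollary 2.* For (a), apply dominated convergence to the upper bound and take $j=1$ in the lower bound. For (b), take $j=1$ again and use $\gamma(\lfloor x\rfloor)\le x^{-\beta}$ in the upper bound.

For (c), we first show that for any fixed $b>0$, both the maximum and the sum over $j\ge1$ of $b^je^{-x/j}/j!$ equal
$$\exp\{-(1+o(1))\sqrt{2x\log x}\}\qquad(x\to\infty).$$
The choice $j=\lceil\sqrt{2x/\log x}\rceil$ gives the lower estimate. For the upper estimate, the terms with $j\le\sqrt x/\log x$ sum to at most $e^{b-\sqrt x\log x}$. For larger $j$, uniformly,
$$\log\{j!/(2b)^j\}+x/j\ge(1-o(1))\tfrac12j\log x+x/j\ge(1-o(1))\sqrt{2x\log x}.$$
The remaining factors $2^{-j}$ are summable.

Now $\gamma(\lfloor\ell/j\rfloor)\ge n^{-\kappa/j}$ and $\gamma(m_j)\le p^{-\kappa}n^{-(1-\eta)\kappa/j}$. Apply the estimate with $x=\kappa\log n$ in the lower bound. Apply it with $x=(1-\eta)\kappa\log n$ and $b=2\lambda$ in the upper bound. The term $n^{-\eta/2}$ is negligible, and $\eta$ is arbitrary. ∎

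## S.7 Truncated Records

*Proof of Proposition 1.* (a) Let $F_t=1-I_t$ for $t<K$. Let $F_K=0$ under one distribution and $F_K=1$ under the other, so that the targets are $0$ and $1$. Under either stopping rule, the records differ only if there is no lapse before period $K$. This has probability $p^{K-1}$, and (P2) applies.

(b) Give half of the patients an early susceptible period, uniform on $\{1,\dots,K-1\}$, in which they fracture exactly when they lapse. Under the first distribution, these patients and no others fracture in period $K$, so $\psi=1/2$. Under the second, only a fraction $p$ of the other half fracture in period $K$, so $\psi=p/2$.

Records that end at an early fracture have the same law under both distributions. For the remaining records, let $\bar I$ be the mean of $I_1,\dots,I_{K-1}$. Their densities, relative to the law of the adherence pattern, are as follows.

| | Fracture in period $K$ | No fracture |
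|---|---|---|
| First distribution | $\bar I/2$ | $1/2$ |
| Second distribution | $p/2$ | $(\bar I+1-p)/2$ |

The total variation distance is $\mathbb E|\bar I-p|/2$, which tends to zero as $K\to\infty$. Then (P2) gives the bound $(1-p)/4$. ∎
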